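\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\polylog}{polylog}

\title{Sharp Approximation Rates for High Order Fields in Generative Flows}
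\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High order flow matching learns the acceleration of a Gaussian interpolation together with its velocity. For a Besov density of smoothness $s$ on a $d$-dimensional cube, Gong et al.\ bounded the squared approximation error of the acceleration by $N^{-2s/d}$, up to schedule and logarithmic factors, using ReLU networks with about $N$ weights. We determine how the optimal error depends on time. Consider networks of depth $O(L)$ with $O(S)$ weights, where $1\le L\le S^{1/3}$. Put $h=(SL\log S)^{-1/d}$ and let $\sigma$ be the noise level. For $\sigma\le h$, integrability index at least $2$ and $s\neq1$, the optimal normalized error is $h^{2s}(\sigma/h)^{2\min\{s,1\}}$ up to constants, which is polynomially smaller than the earlier bound. We find the rate for the other indices up to a power of $\log(h/\sigma)$. For $\sigma\ge h$ the optimal error is $h^{2s}\exp(-\Theta((\sigma/h)^{2d/(d+2)}))$, down to any fixed power of $h$. These results hold for every order of matching and need no extra smoothness at the boundary. The upper bounds also cover all time derivatives of the trajectories of the flow, and the lower bounds allow arbitrary real weights.
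\end{abstract}

\section{Introduction}

Flow matching \cite{lcb,lgl,av} generates samples by integrating an ordinary differential equation whose velocity is a neural network. High order variants \cite{cgl,shl} also learn an acceleration, with the aim of taking longer steps. The analysis of these methods starts from an approximation question: how accurately can a network of a given size represent the field on which it is trained?

Gong, Li, Liang, Long, Shi, Song and Tian \cite{gll} studied this question for the acceleration, following \cite{oas,fsi}. Their networks have depth $O(\log^4N)$ and $O(N\log^8N)$ weights. Up to schedule and logarithmic factors, their squared error is $N^{-2s/d}$ at small times. It is an arbitrary negative power of $N$ once the noise level exceeds $N^{-1/d}$ by a power of $N$. They require the density to have smoothness above $6s$ near the boundary of its support, and they prove no lower bound for approximation.

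We show that both bounds can be improved, and we identify the optimal rates. Let $\sigma_t$ be the noise-to-signal ratio at time $t$. For networks of depth $O(L)$ with $O(S)$ weights, put $M=SL\log S$ and $h=M^{-1/d}$. Omitting the schedule factor, our results are the following.
\begin{itemize}
\item \textbf{Small $t$ (Theorem~\ref{thm:small}).} One network has error $h^{2s}(\sigma_t/h)^{2\min\{s,1\}}$ at all times with $\sigma_t\le h$, if the integrability index is at least $2$ and $s\ne1$. We also give the rate for the other indices.
\item \textbf{Large $t$ (Theorem~\ref{thm:large}).} For $\sigma_*\ge h$, one network has error $h^{2s}\exp(-(\sigma_*/h)^{2d/(d+2)})$ at all times with $\sigma_t\ge\sigma_*$.
\item \textbf{Optimality (Theorem~\ref{thm:lower}).} No network of this size improves the first rate by more than a constant factor, or the second by more than a constant in the exponent.
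\end{itemize}
The theorems apply to matching of any order, with no additional assumption at the boundary. We also treat the true derivatives of the trajectories, which are what a Taylor solver needs. They differ from the matched fields: for the linear schedule the matched acceleration is zero, although the trajectories accelerate.

\paragraph{Roadmap.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. The theorems are stated in Section~\ref{sec:main}, and their tools are proved in Section~\ref{sec:tech}. Section~\ref{sec:conclusion} lists what remains open. The appendix completes the proofs.

\section{Related Work}\label{sec:related}

\paragraph{Approximation of Scores and Velocities.}
Oko, Akiyama and Suzuki \cite{oas} replaced the density by a piecewise polynomial and let the network evaluate Gaussian integrals. We keep this plan, as do \cite{fsi,gll}. St\'ephanovitch \cite{ste} recovered their rates for a class of H\"older targets from regularity of the score. Gao and Jiao \cite{gj} treat H\"older densities of order $s\ge1$ on the cube without extra boundary smoothness. They compare the posterior with a truncated Gaussian, as we do. In our normalization, the per-time or per-block bounds of these papers are $h^{2s}$, up to logarithms, throughout $\sigma\le h$. For noise above $\sigma_*$, the networks of \cite{la} have size $\sigma_*^{-d}$ times the $(2d+5)$th power of a logarithm, and squared logarithmic depth. That result covers all compactly supported laws. On our smaller class, we show that the exact power at constant depth is $d/2$. Dou, Kotekal, Xu and Zhou \cite{dkxz} found the time-dependent minimax rate for \emph{estimating} the score of a H\"older density from samples. The change of behavior at $s=1$ already appears in their rate.

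\paragraph{High Order Flows.}
Second order matching was proposed in \cite{cgl}. Su et al.\ \cite{shl} treat every order and prove statistical rates for transformers, up to logarithms. Yakovlev and Puchkin \cite{yp} approximate derivatives of the score in the presence of full-dimensional noise. Gatmiry, Chen and Salim \cite{gcs} express time derivatives along the probability flow through posterior moments. Lemma~\ref{lem:structure} is a version of that observation.

\paragraph{Coding and Capacity of Networks.}
The quantity $SL\log S$ is the VC dimension bound of \cite{bhlm}. Bit extraction and layerwise counting come from \cite{bmm,bhlm}, and were applied to smoothness classes in \cite{yz,syz,sie,yang}. In particular, \cite{sie,yang} store sparse integer vectors in networks. We also use multiplication networks \cite{yar,pv}, adaptive trees \cite{bs,cddd}, local moment matching for Gaussian mixtures \cite{zha}, and packing arguments \cite{mr}. We do not claim these devices as new. Our contribution is the two-sided, time-dependent rate for the fields of a flow.

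\section{Preliminary}\label{sec:prelim}

Sections~\ref{sec:notation}--\ref{sec:flow} define the networks, the targets and the fields. Section~\ref{sec:previous} recalls the bound that we improve.

\subsection{Notations}\label{sec:notation}
Let $I=[-1,1]^d$. We write $|\cdot|$ for the Euclidean norm, $\be_i$ for the unit vectors, $\|g\|_Q$ for the supremum of $|g|$ on $Q$, and $\phi_\sigma$ for the density of $N(0,\sigma^2I_d)$. For a multi-index $\gamma$, $|\gamma|$ is its order. For $j\ge0$, $\cD_j$ is the partition of $I$ into dyadic cubes of side $r_j=2^{-j}$. A cube $Q$ has lower corner $y_Q$ and parent $Q^+$.

The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$, $k$, the parameters of the two assumptions below, and $R_0,\eta,C_*$. They do not depend on $S$, $L$, $t$, $\sigma_*$ or the density. We write $\polylog$ for $(\log S)^{O(1)}$, and $S$ is always sufficiently large.

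\subsection{Neural Network Class}
\begin{definition}[Networks and Budget]\label{def:nn}
$\Phi(L,S,B)$ is the set of feedforward ReLU networks with at most $L$ affine layers and at most $S$ nonzero weights and biases, each of modulus at most $B$. Given integers $1\le L\le S^{1/3}$ and a fixed $R_0>0$, set
\[
M:=SL\log S,\qquad h:=M^{-1/d},\qquad T_0:=M^{-R_0}.
\]
\end{definition}
After unused neurons are deleted, every hidden layer has width at most $S$.

\subsection{Besov Space}
Fix $s>0$ and $0<p',q'\le\infty$, and put
\[
m:=\lfloor s\rfloor+1,\qquad p:=\min\{p',2\},\qquad \nu:=s-d(1/p-1/2).
\]
Let $\omega_m(f,r)_{p'}=\sup_{|z|\le r}\|\Delta_z^mf\|_{L^{p'}}$, where the $m$th difference is taken at those points for which all its arguments lie in $I$. The seminorm $|f|_{B^s_{p',q'}}$ is the $L^{q'}(\d r/r)$ norm of $r^{-s}\omega_m(f,r)_{p'}$.

\begin{assumption}[Targets]\label{ass:target}
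We have $s>d\max\{1/p'-1,0\}$ and $C_0>2^d$. The class $\cP$ consists of the probability densities $f$ on $I$ with $C_0^{-1}\le f\le C_0$ and $|f|_{B^s_{p',q'}}\le C_0$.
\end{assumption}

Let $E(U)_p$ be the $L^p(U)$ distance from $f$ to the polynomials of degree less than $m$. We use the averaged form of Whitney's inequality.

\begin{fact}[\cite{dp,ds}]\label{fact:whitney}
For $0<p<\infty$ and a cube $U$ of side $\ell$,
$E(U)_p^p\lesssim\ell^{-d}\int_{|z|\le\sqrt d\,\ell}\int_U|\Delta^m_zf|^p\,\d y\,\d z$, with differences taken inside $U$.
\end{fact}

\subsection{Basic Concepts of Flow Matching}\label{sec:flow}
Let $Y\sim f$ and $Z\sim N(0,I_d)$ be independent. Put $X_t=\alpha_tZ+\beta_tY$, let $p_t$ be its density, and let $\sigma_t=\alpha_t/\beta_t\in(0,\infty]$.

\begin{assumption}[Schedule]\label{ass:schedule}
For some $\bar t\in(0,1]$, the functions $\alpha>0$ and $\beta\ge0$ are smooth on $(0,\bar t\,]$, and
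\[
D_0^{-1}\le\alpha_t^2+\beta_t^2\le D_0,\qquad |\alpha_t^{(n)}|\le D_n\alpha_tt^{-n},\qquad|\beta_t^{(n)}|\le D_nt^{-n}\qquad(n\ge1).
\]
\end{assumption}
It follows that $\alpha_t\gtrsim t^{D_1}$, and that $\beta_t\asymp1$ when $\sigma_t\le1$. The linear and trigonometric schedules satisfy the assumption with $\bar t=1$. The power laws $\alpha_t=b_0t^\kappa$, $\beta_t=1-\tilde b_0t^{\tilde\kappa}$ assumed in \cite{gll} satisfy it for small $\bar t$.

\begin{definition}[Fields of Order $k$]\label{def:fields}
For $k\ge1$, the \emph{matching field} and the \emph{trajectory field} are
\[
a_t^{(k)}(x):=\E[\alpha_t^{(k)}Z+\beta_t^{(k)}Y\mid X_t=x],\qquad
b_t^{(k)}:=(\partial_t+v_t\cdot\nabla)^{k-1}v_t,
\]
where $v:=a^{(1)}$. We write $F$ for either field and set
\[
w_t:=\begin{cases}|\alpha_t^{(k)}-\min\{\sigma_t,1\}\beta_t^{(k)}|&\text{if }F=a^{(k)},\\ \alpha_tt^{-k}&\text{if }F=b^{(k)},\end{cases}
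\qquad
\Err_t(u):=\int|u(x,t)-F_t(x)|^2p_t(x)\,\d x.
\]
\end{definition}
Along a solution of $\dot x_t=v_t(x_t)$, the $k$th derivative of $x_t$ is $b^{(k)}_t(x_t)$.

\subsection{Previous Second Order Error Bound}\label{sec:previous}
The acceleration approximated in the proofs of \cite{gll} is $a^{(2)}$. Theorems 4.1 and 4.2 there use depth $O(\log^4N)$ and $O(N\log^8N)$ weights of size $N^{O(\log\log N)}$. They state that
\begin{equation}\label{eq:old}
\Err_t(u)\lesssim(\alpha_t''^2\log N+\beta_t''^2)\cdot
\begin{cases}N^{-2s/d}&\text{for }N^{-R_0}\le t\le3T_*,\\ N^{-\eta}&\text{for }t\ge2T_*.\end{cases}
\end{equation}
Here $\eta$ is arbitrary and $\sigma_{T_*}\asymp N^{-(1-\kappa\delta)/d}$ for a fixed $\delta>0$. We do not use \eqref{eq:old}.

\section{Main Result}\label{sec:main}

We state the upper bounds in Sections~\ref{sec:small} and~\ref{sec:large}, and the lower bounds in Section~\ref{sec:lower}.

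\subsection{Bounds on High Order Flow Matching for Small \texorpdfstring{$t$}{t}}\label{sec:small}
For $0<\sigma\le h$, define
\[
\rho(r):=\min\{h^s(r/h)^\nu,\ r^{sp/2}\},\qquad
\cE(\sigma):=\max_{\sigma\le r\le h}\Big(\frac\sigma r\,\rho(r)\Big)^2 .
\]
Then $\cE(\sigma)\le h^{2s}(\sigma/h)^{2\min\{\nu,1\}}$, with equality if $p'\ge2$, or $\nu\ge1$, or $s\ge d/p$. Call the indices \emph{regular} if $\nu>1$, or if $p'\ge2$ and $s<1$. Put $\Lambda(\sigma)=1$ for regular indices. Otherwise put $\Lambda(\sigma)=(1+\log(h/\sigma))^C$ for a sufficiently large constant $C$.

\begin{theorem}[Main Theorem, Small $t$]\label{thm:small}
Suppose that:
\begin{itemize}
\item Assumptions~\ref{ass:target} and~\ref{ass:schedule} hold, and $f\in\cP$;
\item $F$ is $a^{(k)}$ or $b^{(k)}$ for some $k\ge1$;
\item $L,S,M,h,T_0$ are as in Definition~\ref{def:nn}, and $\eta>0$ is fixed.
\end{itemize}
Then there is $u\in\Phi(O(L),O(S),S^{O(1)})$ such that, for all $t\in[T_0,\bar t\,]$ with $\sigma_t\le h$,
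\[
\Err_t(u)\lesssim w_t^2\,\cE(\sigma_t)\,\Lambda(\sigma_t)+M^{-\eta}.
\]
\end{theorem}

\subsection{Bounds on High Order Flow Matching for Large \texorpdfstring{$t$}{t}}\label{sec:large}
For $\sigma\ge h$, define $\lambda(\sigma):=(\sigma/h)^{2d/(d+2)}$.

\begin{theorem}[Main Theorem, Large $t$]\label{thm:large}
Suppose that:
\begin{itemize}
\item the hypotheses of Theorem~\ref{thm:small} hold;
\item $\sigma_*\ge h$.
\end{itemize}
Then there is $u\in\Phi(O(L),O(S),S^{O(1)})$ such that, for all $t\in[T_0,\bar t\,]$ with $\sigma_t\ge\sigma_*$,
\[
\Err_t(u)\lesssim w_t^2\,h^{2s}e^{-\lambda(\sigma_*)}+M^{-\eta}.
\]
When $\sigma_*=h$, the same network serves for both theorems.
\end{theorem}

To compare with \eqref{eq:old}, let $F=a^{(2)}$ and assume $\nu>0$, as the spline approximation used in \cite{gll} requires. Take $L=1$ and $S=\lceil N/\log N\rceil$, so that $M\asymp N$. A network of constant depth with $O(N/\log N)$ weights then has error $O((\alpha_t''^2+\beta_t''^2)N^{-2s/d}+N^{-\eta})$ at all times. For $\sigma_t\le h$ the first term gains the factor $(\sigma_tN^{1/d})^{2\min\{\nu,1\}}\Lambda(\sigma_t)$. For power laws the additive term is immaterial, because $\alpha_t''^2+\beta_t''^2$ is either identically zero or at least $N^{-O(1)}$.

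Away from $t=0$, Assumption~\ref{ass:schedule} asks for more smoothness of the schedule than \cite{gll} does. For $a^{(k)}$ we use this smoothness only to compute $\alpha_t,\beta_t,\alpha_t^{(k)},\beta_t^{(k)}$ from the input $t$.

\subsection{Matching Lower Bounds}\label{sec:lower}

\begin{theorem}[Main Theorem, Optimality]\label{thm:lower}
Suppose that:
\begin{itemize}
\item Assumptions~\ref{ass:target} and~\ref{ass:schedule} hold, and $k\ge1$;
\item $L,S,M,h,T_0$ are as in Definition~\ref{def:nn}, $C_*\ge1$ is fixed, and $t\in[T_0,\bar t\,]$.
\end{itemize}
Let $\Err_t^*:=\sup_{f\in\cP}\inf_{u\in\Phi(C_*L,C_*S,\infty)}\Err_t(u)$. Then:
\begin{enumerate}
\item[(a)] If $F=a^{(k)}$ and $\sigma_t\le h$, then $\Err_t^*\gtrsim w_t^2\,\cE(\sigma_t)$.
\item[(b)] If $F=a^{(k)}$, $\sigma_t\ge h$ and $\lambda(\sigma_t)\le C_*\log M$, then $\Err_t^*\gtrsim w_t^2\,h^{2s}e^{-C\lambda(\sigma_t)}$.
\item[(c)] If $F=b^{(k)}$, $\sigma_t\le h$ and $|(\beta_t\sigma_t^2)^{(k)}-\beta_t^{(k)}\sigma_t^2|\ge C_*^{-1}\sigma_t^2t^{-k}$, then $\Err_t^*\gtrsim w_t^2\,\cE(\sigma_t)$.
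\end{enumerate}
\end{theorem}

For power laws, the condition in (c) holds at small $t$ with a suitable $C_*$, unless $2\kappa\in\{1,\dots,k-1\}$. In particular, it holds for the true acceleration of the linear schedule. If $u$ receives the output of a velocity network as an extra input, as in \cite{gll}, that network counts toward the budget.

Two consequences are worth recording.
\begin{itemize}
\item At a noise level $\sigma\ge h$, a normalized error $M^{-\eta}$ for $a^{(k)}$, with $\eta>2s/d$, becomes attainable exactly when $\lambda(\sigma)$ reaches the order $\log M$. This is the threshold $SL\asymp\sigma^{-d}\log^{d/2}S$.
\item If $\nu<0$, then $\cE(\sigma)\ge M^{-sp/(d-sp)}$ at $\sigma=M^{-1/(d-sp)}$. This exceeds $M^{-2s/d}$ by a power of $M$, so the rate in \eqref{eq:old} cannot hold at all noise levels for these indices.
\end{itemize}

\section{Technique Overview}\label{sec:tech}

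Section~\ref{sec:moments} writes both fields through posterior moments. Section~\ref{sec:kernels} compares these moments with those of the uniform target. The difference is a covariance, which vanishes on constants. An error at spatial scale $r\ge\sigma$ is therefore damped by $\sigma/r$, even at the boundary, and this produces the gain at small $t$. Section~\ref{sec:local} measures the error at each scale. Section~\ref{sec:subnets} builds the sub-networks, and Section~\ref{sec:capacity} gives the counting bound behind Theorem~\ref{thm:lower}.

\subsection{Reduction to Posterior Moments}\label{sec:moments}
For $\xi\in\R^d$ and $\sigma>0$, write $z=(\xi-y)/\sigma$ and
\[
G_\gamma g:=\int_Iz^\gamma\phi_\sigma(\xi-y)g(y)\,\d y,\qquad
\mu_\gamma(\xi,\sigma):=\frac{G_\gamma f}{G_0f},\qquad
\mu:=(\mu_{\be_i})_{i\le d}=-\sigma\nabla\log(f*\phi_\sigma).
\]
At time $t$ we take $\xi=x/\beta_t$ and $\sigma=\sigma_t$, so that $\mu_\gamma=\E[Z^\gamma\mid X_t=x]$. Under $p_t$, the variable $\xi$ has density $G_0f$.

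\begin{lemma}[Structure of the Fields]\label{lem:structure}
\begin{enumerate}
\item[(a)] $F_t(x)$ is a fixed polynomial in $x$, in $1/\alpha_t$, in the derivatives of $\alpha,\beta$ of orders $0$ to $k$, and in finitely many moments $\E[Y^\gamma\mid X_t=x]$. Each of these moments is a function of $\vartheta=(\beta_tx/\alpha_t^2,\beta_t^2/\alpha_t^2)\in\R^{d+1}$ with bounded derivatives of every order.
\item[(b)] Let $\Psi_n:=(1+\sigma\partial_\sigma+\sigma\mu\cdot\nabla_\xi)^{n-1}\mu$. This is a fixed polynomial in finitely many $\mu_\gamma$. If $\sigma_t\le1$, then
\[
F_t(x)=\beta_t^{(k)}\xi+\sum_{n=1}^kc_n(t)\Psi_n,\qquad|c_n(t)|\lesssim w_t .
\]
The $c_n$ are polynomials in $1/\alpha_t$, $1/\beta_t$ and the derivatives of $\alpha,\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The posterior of $Y$ is proportional to $f(y)\exp\langle\vartheta,(y,-|y|^2/2)\rangle$. A $\vartheta$-derivative of a moment is a covariance, and hence a polynomial in moments. All moments are bounded by $1$. The formula $\E[Z\mid X_t=x]=(x-\beta_t\E[Y\mid X_t=x])/\alpha_t$ settles $a^{(k)}$, and induction with the chain rule settles $b^{(k)}$.

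(b) Differentiation under the integral gives
\begin{align*}
\sigma\partial_{\xi_i}\mu_\gamma&=\gamma_i\mu_{\gamma-\be_i}-\mu_{\gamma+\be_i}+\mu_\gamma\mu_{\be_i},\\
\sigma\partial_\sigma\mu_\gamma&=-|\gamma|\mu_\gamma+\textstyle\sum_i(\mu_{\gamma+2\be_i}-\mu_\gamma\mu_{2\be_i}).
\end{align*}
So $\Psi_n$ is a polynomial in the moments. Since $Y=\xi-\sigma Z$, we have
\begin{equation}\label{eq:ak}
a_t^{(k)}=\beta_t^{(k)}\xi+(\alpha_t^{(k)}-\sigma_t\beta_t^{(k)})\mu .
\end{equation}
For $k=1$, this shows that trajectories satisfy $\dot\xi=\dot\sigma\mu$. Locally, therefore, $\xi_t=\Xi(\log\sigma_t)$, where $\Xi'(\theta)=e^\theta\mu(\Xi(\theta),e^\theta)$. By induction, $\Xi^{(n)}=\sigma\Psi_n$. The product and chain rules give coefficients $c_n$ such that, for every smooth curve $\Xi$,
\begin{equation}\label{eq:cn}
\frac{\d^k}{\d t^k}\big[\beta_t\Xi(\log\sigma_t)\big]=\beta_t^{(k)}\Xi+\sum_{n=1}^k\frac{c_n(t)}{\sigma_t}\,\Xi^{(n)}.
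\end{equation}
Each term of $c_n/\sigma_t$ is a product of derivatives of $\beta$ and $\log\sigma$ of total order $k$. It is $O(t^{-k})$ by Assumption~\ref{ass:schedule}, and $\sigma_t\asymp\alpha_t$.
\end{proof}
From now on, $\gamma$ ranges over $0$ and the finitely many multi-indices that occur in $\Psi_1,\dots,\Psi_k$.

\subsection{Bounds on Posterior Kernels}\label{sec:kernels}
Let $\sigma\le1$. Let $\bar\xi$ be the point of $I$ nearest to $\xi$, and put $\Delta:=|\xi-\bar\xi|/\sigma$. Define
\[
\pi_\gamma:=\frac{G_\gamma1}{G_01},\qquad A_0g:=\frac{G_0g}{G_01},\qquad
A_\gamma g:=\frac{G_\gamma g}{G_01}-\pi_\gamma A_0g\quad(\gamma\ne0).
\]
Write $A_\gamma g=\int_IK_\gamma g$. Then $A_0f\ge C_0^{-1}$, and for $\gamma\ne0$,
\begin{equation}\label{eq:mu}
A_\gamma1=0,\qquad\mu_\gamma=\pi_\gamma+A_\gamma f/A_0f.
\end{equation}

\begin{lemma}[Kernel Bounds]\label{lem:kernel}
\begin{enumerate}
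\item[(a)] $(1+\Delta)^{-d}e^{-\Delta^2/2}\lesssim G_01\le e^{-\Delta^2/2}$.
\item[(b)] $|K_\gamma(y)|\lesssim(1+\Delta)^C\sigma^{-d}e^{-|y-\bar\xi|^2/(4\sigma^2)}$ on $I$, and $|\mu_\gamma|\lesssim(1+\Delta)^C$.
\item[(c)] If a cube $Q$ of side $r\ge\sigma$ contains $\bar\xi$, and $P$ is a polynomial of degree less than $m$, then
\[
|A_0P|\lesssim(1+\Delta)^C\|P\|_Q,\qquad|A_\gamma P|\lesssim(1+\Delta)^C\frac\sigma r\|P\|_Q\quad(\gamma\ne0).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By convexity, $|z|^2\ge\Delta^2+|y-\bar\xi|^2/\sigma^2$ for $y\in I$. This gives the upper bound in (a). On the ball of radius $\sigma/(1+\Delta)$ about $\bar\xi$ we have $|z|^2\le\Delta^2+3$, and a fraction at least $2^{-d}$ of this ball lies in $I$. This gives the lower bound. Hence
\[
\phi_\sigma(\xi-y)/G_01\lesssim(1+\Delta)^d\sigma^{-d}e^{-|y-\bar\xi|^2/(2\sigma^2)}.
\]
Together with $|z|\le\Delta+|y-\bar\xi|/\sigma$ and the bounds on $f$, this proves (b). For (c), use (b), the identity $A_\gamma1=0$, and
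\[
|P(y)-P(\bar\xi)|\lesssim\|P\|_Q\,\frac{|y-\bar\xi|}r\Big(1+\frac{|y-\bar\xi|}r\Big)^m.\qedhere
\]
\end{proof}

For a dyadic cube $Q$ of side $r$, put $\eps_Q(g):=r^{-d}\int_I|g(y)|e^{-|y-y_Q|/r}\,\d y$. For $v\in\Z^d$, let $\ell_{v,\iota}$ be the tensor Legendre polynomial of multi-degree $\iota$ on $Q+rv$. It is normalized to have mean square one there, and is extended by zero.

\begin{lemma}[Local Moment Matching]\label{lem:correction}
There is an integer constant $C_1$ with the following property. Suppose that:
\begin{itemize}
\item $n\ge\lambda\ge1$, where $n$ is an integer, and $V:=\lceil8\sqrt{n/\lambda}\,\rceil$;
\item $g$ is bounded on $I$, $\delta>0$ and $\eps_Q(g)\lesssim\delta e^{n-\lambda}$.
\end{itemize}
Then there are integers $N_{v,\iota}$ of modulus $e^{O(n)}$, which vanish unless $Q+rv\subset I$, such that
\[
\tilde g:=\delta e^{-2n}\sum_{\|v\|_\infty\le V}\ \sum_{\|\iota\|_\infty<C_1n}N_{v,\iota}\ell_{v,\iota}
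\]
satisfies $|A_\gamma(g-\tilde g)|\lesssim e^{\Delta^2/16}\delta e^{-\lambda}$ whenever $\bar\xi\in Q$ and $r/4\le\sigma\sqrt\lambda\le r$.
\end{lemma}
\begin{proof}
Let $W$ be the union of the cubes $Q+rv\subset I$ with $\|v\|_\infty\le V$. On each of them, let $\Pi g$ be the $L^2$ projection of $g$ onto polynomials of coordinate degree less than $C_1n$. Put $\Pi g=0$ off $W$. Since $|\ell_{v,\iota}|\le(2C_1n)^{d/2}$, the operator $\Pi$ has $L^1$ norm at most $(2C_1n)^{2d}$.

\textbf{Far part.} For $y\in I\setminus W$, the ratio $u=|y-\bar\xi|/r$ is at least $V$. Thus $|y-\bar\xi|^2/(4\sigma^2)\ge\lambda u^2/4\ge u+8n$. Also $\sigma^{-d}\le(4\sqrt n/r)^d$. Lemma~\ref{lem:kernel}(b) gives
\[
\int_{I\setminus W}|K_\gamma g|\lesssim(1+\Delta)^Ce^{-n}\eps_Q(g).
\]

\textbf{Near part.} The kernel $K_\gamma$ is entire in $y$. Consider the complex polydisc of radius $2r$ about the center of a cube of $W$, and let $z_c$ be the value of $z$ at that center. Then $|z_c|\ge\Delta$, and $|z-z_c|\le\varrho:=8\sqrt{d\lambda}$ on the polydisc. Consequently,
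\[
(1+|z|)^{|\gamma|}|e^{-z\cdot z/2}|\le(1+|z_c|+\varrho)^{|\gamma|}e^{-|z_c|^2/2+\varrho|z_c|+\varrho^2/2}\lesssim e^{-15\Delta^2/32+C\lambda}.
\]
By Lemma~\ref{lem:kernel}(a), $|K_\gamma|\lesssim e^{\Delta^2/16}r^{-d}e^{Cn}$ on the polydisc. By Cauchy's estimates, the Taylor polynomial of coordinate degree less than $C_1n$ approximates $K_\gamma$ on the cube within $O(4^{-C_1n})$ times this bound. That polynomial is orthogonal to $g-\Pi g$ on the cube. Moreover, $\int_W|g|\le r^de^{\sqrt d(V+1)}\eps_Q(g)$. Hence
\[
\Big|\int_WK_\gamma(g-\Pi g)\Big|\lesssim e^{\Delta^2/16}(2C_1n)^{2d}e^{Cn}4^{-C_1n}\eps_Q(g),
\]
with $C$ independent of $C_1$. For large $C_1$, this is $O(e^{\Delta^2/16}e^{-n}\eps_Q(g))$.

\textbf{Rounding.} The $O(n^{2d})$ coefficients of $\Pi g$ have modulus at most $\delta e^{O(n)}$. Round them to multiples of $\delta e^{-2n}$. This changes $\Pi g$ uniformly by $O(\delta e^{-n})$, and so changes $A_\gamma\Pi g$ by $O((1+\Delta)^C\delta e^{-\lambda})$.
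\end{proof}

\subsection{Local Polynomial Approximation}\label{sec:local}
Let $P_Q$ be the $L^2(Q)$ projection of $f$ onto polynomials of degree less than $m$, regarded as a polynomial on all of $I$. Put $\eps(Q):=\eps_Q(f-P_Q)$.

\begin{lemma}[Local Errors]\label{lem:local}
For $f\in\cP$,
\[
\|P_Q\|_Q+\eps(Q)\lesssim1,\qquad\|P_Q-P_{Q^+}\|_Q\lesssim\eps(Q^+),\qquad\sum_{Q\in\cD_j}r_j^d\,\eps(Q)^p\lesssim r_j^{sp}.
\]
\end{lemma}
\begin{proof}
For every polynomial $P$ of degree less than $m$, projecting $f-P$ gives
\begin{equation}\label{eq:proj}
\|P_Q-P\|_Q\lesssim|Q|^{-1}\int_Q|f-P|.
\end{equation}
The choices $P=0$ and $P=P_{Q^+}$ give the first two claims.

For the third, consider cubes $U\subset I$ of a common side $\ell$ that cover each point at most $N$ times. Since $\omega_m(f,r)_p\lesssim r^s$, Fact~\ref{fact:whitney} gives $\sum_UE(U)_p^p\lesssim N\ell^{sp}$. We claim that $\bar E(U):=\ell^{-d}E(U)_1$ satisfies
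\begin{equation}\label{eq:l1}
\ell^d\sum_U\bar E(U)^p\lesssim N\ell^{sp}.
\end{equation}
For $p\ge1$ this follows from H\"older's inequality. For $p<1$, take best $L^p$ approximants on the dyadic subcubes $U'$ of $U$. As the generation grows, they converge to $f$ in $L^p(U)$. Telescoping, Fatou's lemma and the equivalence of quasi-norms on polynomials give $E(U)_1\lesssim\sum_{U'}|U'|^{1-1/p}E(U')_p$. Take $p$th powers and sum over $U$, one generation at a time. The left side of \eqref{eq:l1} is then at most a constant times $N\ell^{sp}\sum_{i\ge0}2^{-i(sp-d(1-p))}$. The series converges by Assumption~\ref{ass:target}.

For $Q\in\cD_j$ and $0\le i\le j+1$, choose a cube $U_i(Q)\subset I$ of side $\min\{2,3\cdot2^ir_j\}$ that contains all points of $I$ within $\ell^\infty$ distance $2^ir_j$ of $Q$. Apply \eqref{eq:proj} to the best $L^1$ approximant on $U_i(Q)$. The supremum of a polynomial grows by a factor $O(2^{im})$ from $Q$ to $U_i(Q)$, so
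\[
\eps(Q)\lesssim\sum_ie^{-2^{i-1}}2^{i(2d+m)}\bar E(U_i(Q)).
\]
For fixed $i$, the cubes $U_i(Q)$ overlap $O(2^{id})$ times. By \eqref{eq:l1}, $\sum_Qr_j^d\bar E(U_i(Q))^p\lesssim(2^ir_j)^{sp}$. Sum over $i$ by Minkowski's inequality if $p\ge1$, and by subadditivity if $p<1$.
\end{proof}

\subsection{Sub-Neural Networks}\label{sec:subnets}
Consider a map, possibly depending on $S$, whose arguments and values are bounded by $S^{O(1)}$. Call it \emph{cheap} if, for each fixed $K$, some network in $\Phi(O(1),S^{1/2}\polylog,S^{O(1)})$ approximates it uniformly within $S^{-K}$. The constants may depend on $K$.

Such networks are globally $S^{O(1)}$-Lipschitz. A composition of boundedly many cheap maps is therefore cheap: choose the outer network first and the inner accuracy afterwards. We may also run $\polylog$ many uniformly cheap maps in parallel and add their outputs.

\begin{lemma}[Arithmetic in Constant Depth]\label{lem:cheap}
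The following maps are cheap:
\begin{enumerate}
\item[(a)] the product of two numbers;
\item[(b)] a smooth function of a fixed number of variables, on a box with sides at most $\polylog$, whose derivatives of each fixed order are at most $\polylog$;
\item[(c)] a function $\varphi$ on a subinterval of $[S^{-C},S^C]$ with $|\varphi^{(n)}(t)|\le C_nS^Ct^{-n}$ for all $n\ge0$, such as $1/t$;
\item[(d)] $y\mapsto\lfloor2^jy\rfloor$ for $2^j\le S^C$, on the points of $[-1,1]$ at distance at least $S^{-K}$ from $2^{-j}\Z$.
\end{enumerate}
In (d) the network is exact.
\end{lemma}
\begin{proof}
(a) Let $q(y)=y(1-y)$ on $[0,1]$ and $D=\lceil S^{1/4}\rceil$. Let $q_D$ interpolate $q$ linearly at the points $i/D$, and let $T$ be the sawtooth with $D$ monotone pieces onto $[0,1]$. Then $q=q_D+D^{-2}q\circ T$. Iterating $n$ times gives error $D^{-2n}$, with depth $O(n)$ and $O(nD)$ weights. Rescaling and polarization give products with $O(S^{1/4})$ weights.

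(b) In $a$ variables, take a grid of mesh about $S^{-1/(4a)}$. Glue Taylor polynomials of a large fixed degree by products of hat functions. There are $S^{1/4}\polylog$ terms, each a product of boundedly many piecewise linear factors. Apply (a).

(c) Do the same on a geometric grid of ratio $1+S^{-1/4}$.

(d) One ramp gives $\lfloor y\rfloor$. Given $\lfloor2^iy\rfloor$, we obtain $\lfloor2^{i'}y\rfloor$ by summing $2^{i'-i}-1$ ramps of width $S^{-K}$ applied to $y-2^{-i}\lfloor2^iy\rfloor$. Boundedly many steps with $2^{i'-i}\le S^{1/2}$ suffice.
\end{proof}

A \emph{table} assigns a \emph{record} to each key in a subset of $\{1,\dots,S^C\}$. A record is a list of at most $\polylog$ integers, each of modulus at most $S^C$. The \emph{gap} of a key is its distance from the preceding key, or from $0$ for the first key. The \emph{length} of the table is
\[
\mathrm{len}:=\sum_{\text{keys}}\log(2\,\mathrm{gap})+\sum_{\text{entries }N}\log(2+|N|).
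\]

\begin{lemma}[Table Lookup]\label{lem:table}
For each table there is a network of depth $O(L)$, with
\[
O\big(\mathrm{len}/(L\log S)\big)+S^{2/3}\polylog
\]
weights of size $S^{O(1)}$, that maps each key exactly to its record, padded with zeros. It maps the other integers of $\{1,\dots,S^C\}$ to zero.
\end{lemma}
\begin{proof}
\textbf{Storage.} For each key form a word. It consists of a gap marker, the binary digits of the gap, and then an entry marker and signed binary digits for each entry. Digits are written least significant first, and gap digits use different symbols from entry digits. Including a blank, eight symbols suffice. The words have $O(\mathrm{len})$ symbols in total.

Let $b=\lfloor\frac13\log_8S\rfloor$ and $D=8^b$. Choose a multiple $n\le L\polylog$ of $Lb$ that is at least twice the length of the longest word. Pack whole words greedily, in order, into pages of $n$ symbols. There are $O(\mathrm{len}/n+1)$ pages. The \emph{base} of a page is the last key before it, or $0$ for the first page. Describe a page by its base and by $n/(Lb)$ reals
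\[
y=\sum_{l=1}^L2a_l(2D)^{-l},\qquad a_l\in\{0,\dots,D-1\},
\]
where each $a_l$ encodes $b$ symbols. For a query $\mathsf k$, select the last page whose base is below $\mathsf k$. Its description is a step function of the integer $\mathsf k$. One hidden layer computes it with $O((\mathrm{len}/n+1)\,n/(Lb))$ weights.

\textbf{Extraction.} We have $2Dy\in[2a_1,2a_1+1]$, so
\[
\mathbf 1[a_1\ge i]=\ReLU(2Dy-2i+1)-\ReLU(2Dy-2i).
\]
Both $a_1$ and its $b$ symbols are affine in these indicators. Replace $y$ by $2Dy-2a_1$ and repeat. In depth $O(L)$ this recovers the page, with $O(nD+nL)$ weights.

\textbf{Parsing.} For each position $i$ of the page, compute in turn:
\begin{enumerate}
\item the number of markers up to $i$;
\item the number $o_i=O(\log S)$ of earlier digits with the same marker count;
\item the value of position $i$, which is its digit times $2^{o_i}$, or zero if it is not a digit;
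\item the key $\mathsf k_i$, which is the base plus the values of all gap digits up to $i$;
\item the number $\varphi_i$ of entry markers at positions $i'\le i$ with $\mathsf k_{i'}=\mathsf k$.
\end{enumerate}
The $a$th output is the sum of the values of the entry digits with $\mathsf k_i=\mathsf k$ and $\varphi_i=a$. These steps use only sums, equality tests of integers, and products of a bit with a number of size $S^{O(1)}$. ReLU networks perform these exactly in constant depth. Parsing takes $n^2\polylog$ weights. The bound follows from $L,D\le S^{1/3}$.
\end{proof}

\subsection{Capacity of the Network Class}\label{sec:capacity}
We use Warren's theorem in the following form \cite{war,pr}. If $N\ge n$, then $N$ real polynomials of degree at most $D$ in $n$ variables take at most $(CDN/n)^n$ sign vectors in $\{-,0,+\}^N$.

\begin{lemma}[Packing Bound]\label{lem:capacity}
Suppose that:
\begin{itemize}
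\item $\mathcal U$ consists of the functions $\xi\mapsto c\,u_1(\beta\xi,t)+c'\xi_1$, where $c\ne0$, $c'$, $\beta$, $t$ are given reals and $u_1$ is the first output of some $u\in\Phi(C_*L,C_*S,\infty)$;
\item $\cN\ge3$ functions with values in $[-1,1]$ are pairwise $\epsilon$-separated in $L^2$ of a probability measure, and each is within $\epsilon/4$ of a member of $\mathcal U$.
\end{itemize}
Then $\log\cN\lesssim SL\log(S\epsilon^{-1}\log\cN)$, uniformly in $c,c',\beta,t$.
\end{lemma}
\begin{proof}
Clip the approximants to $[-1,1]$ and round them to $(\epsilon/8)\Z$. The results are $\epsilon/4$-separated and bounded by $2$, so any two differ on a set of measure at least $\epsilon^2/256$. By a union bound, some $\lceil600\epsilon^{-2}\log\cN\rceil$ points distinguish all pairs. Each rounded value is determined by comparing $u_1$ with $O(1/\epsilon)$ thresholds. So $\cN$ is at most the number of outcomes of $n=O(\epsilon^{-3}\log\cN)$ fixed comparisons.

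There are $S^{O(S)}$ choices of the depth and of the positions of the nonzero parameters. Fix one choice, and fix the signs of all pre-activations below layer $l$ at the $n$ inputs. The $O(nS)$ pre-activations of layer $l$ are then polynomials of degree at most $l$ in the parameters. They have $(CnL)^{O(S)}$ sign vectors. The same holds for the final comparisons. Multiplying over the layers gives $\cN\le S^{O(S)}(CnL)^{O(SL)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined how the best ReLU approximation error for the matching fields of any order depends on depth, size and time. We have also extended the upper bounds, and under a nondegeneracy condition the small-time lower bound, to the derivatives of the trajectories. Three gaps remain: the factor $\Lambda$ for indices that are not regular, the constant in the large-time exponent, and a large-time lower bound for $b^{(k)}$ with $k\ge2$. Like \eqref{eq:old}, our theorems assume a density bounded below and concern approximation only. They make no claim about training.

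\begin{thebibliography}{99}\small
\bibitem{av} M. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.
\bibitem{bhlm} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
\bibitem{bmm} P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 1998.
\bibitem{bs} M. Birman and M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik}, 1967.
\bibitem{cgl} B. Chen, C. Gong, X. Li, Y. Liang, Z. Sha, Z. Shi, Z. Song and M. Wan. High-order matching for one-step shortcut diffusion models. ICLR workshop, 2025.
\bibitem{cddd} A. Cohen, W. Dahmen, I. Daubechies and R. DeVore. Tree approximation and optimal encoding. \emph{Appl. Comput. Harmon. Anal.}, 2001.
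\bibitem{dp} R. DeVore and V. Popov. Interpolation of Besov spaces. \emph{Trans. AMS}, 1988.
\bibitem{ds} R. DeVore and R. Sharpley. Besov spaces on domains in $\R^d$. \emph{Trans. AMS}, 1993.
\bibitem{dkxz} Z. Dou, S. Kotekal, Z. Xu and H. Zhou. From optimal score matching to optimal sampling. arXiv:2409.07032.
\bibitem{fsi} K. Fukumizu, T. Suzuki, N. Isobe, K. Oko and M. Koyama. Flow matching achieves almost minimax optimal convergence. ICLR, 2025.
\bibitem{gj} Y. Gao and Y. Jiao. Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225.
\bibitem{gcs} K. Gatmiry, S. Chen and A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
\bibitem{gll} C. Gong, X. Li, Y. Liang, J. Long, Z. Shi, Z. Song and Y. Tian. Theoretical guarantees for high order trajectory refinement in generative flows. arXiv preprint, March 2025.
\bibitem{lcb} Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. ICLR, 2023.
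\bibitem{lgl} X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. ICLR, 2023.
\bibitem{la} \emph{Local analyticity and optimal statistical rates for diffusion models}. arXiv:2612.10145.
\bibitem{mr} V. Maiorov and J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. \emph{Constr. Approx.}, 1999.
\bibitem{oas} K. Oko, S. Akiyama and T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
\bibitem{pv} P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. \emph{Neural Networks}, 2018.
\bibitem{pr} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 1993.
\bibitem{syz} Z. Shen, H. Yang and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.}, 2022.
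\bibitem{sie} J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{JMLR}, 2023.
\bibitem{ste} A. St\'ephanovitch. Regularity of the score function in generative models. arXiv:2506.19559.
\bibitem{shl} M. Su, J. Y.-C. Hu, Y.-C. Lee, N. Zhu, J.-H. Chung, S. Wu, Z. Song, M. Chen and H. Liu. High-order flow matching: unified framework and sharp statistical rates. NeurIPS, 2025.
\bibitem{war} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. AMS}, 1968.
\bibitem{yp} K. Yakovlev and N. Puchkin. Simultaneous approximation of the score function and its derivatives by deep neural networks. arXiv:2512.23643.
\bibitem{yang} Y. Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901.
\bibitem{yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 2017.
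\bibitem{yz} D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. NeurIPS, 2020.
\bibitem{zha} C.-H. Zhang. Generalized maximum likelihood estimation of normal mixture densities. \emph{Statistica Sinica}, 2009.
\end{thebibliography}

\appendix
\section*{Appendix}
\paragraph{Roadmap.} Section~\ref{app:construction} gives the construction shared by both upper bounds. Sections~\ref{app:small}, \ref{app:large} and~\ref{app:lower} prove Theorems~\ref{thm:small}, \ref{thm:large} and~\ref{thm:lower}, respectively.

\section{Construction of the Network}\label{app:construction}

Fix $f\in\cP$ and a parameter $\lambda$ with $1\le\lambda\lesssim\log M$. Define $J$ and $H=2^{-J}$ by
\[
\tfrac12h\lambda^{(d+1)/d}<H\le h\lambda^{(d+1)/d}.
\]
Then $2^{Jd}\lambda^{d+1}\asymp M$. Choose $j_{\max}=O(\log M)$ with $j_{\max}\ge J$ and $2^{-j_{\max}}\le\sigma_t$ on $[T_0,\bar t\,]$. All levels below are at most $j_{\max}$. A level $j$ is \emph{admissible} for $\sigma$ if $r_j/4\le\sigma\sqrt\lambda\le r_j$.

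\subsection{Encoding the Density}
Define precisions $\delta_j$, counts $N_j$ and thresholds $\tau_j$ by
\[
(\delta_j,N_j):=\begin{cases}(H^s,\ 2^{jd})&\text{if }j\le J,\\ (H^{s-1}r_j,\ 2^{Jd}(1+j-J)^{-2d-4})&\text{if }j\ge J,\end{cases}
\qquad\tau_j:=r_j^s(2^{jd}/N_j)^{1/p}.
\]
A cube $Q$ of level $j\ge J$ is \emph{heavy} if $\eps(Q)>\tau_j$, and \emph{light} otherwise. The tree $\cT$ consists of all cubes of level at most $J$, together with all cubes whose parent contains a heavy cube (possibly the parent itself). It is closed under taking parents.

For $Q\in\cT\cap\cD_j$, proceeding from coarse to fine levels, define
\begin{equation}\label{eq:increment}
\wh P_Q:=\wh P_{Q^+}+\delta_j\sum_{|\iota|<m}N_{Q,\iota}\Big(\frac{y-y_Q}{r_j}\Big)^\iota .
\end{equation}
The integers $N_{Q,\iota}$ are the rounded coefficients of $(P_Q-\wh P_{Q^+})/\delta_j$. At level $0$ we read $\wh P_{Q^+}=0$ and $\eps(Q^+)=1$. By Lemma~\ref{lem:local} and $\delta_{j-1}\le2\delta_j$,
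\[
\|P_Q-\wh P_Q\|_Q\lesssim\delta_j,\qquad|N_{Q,\iota}|\lesssim1+\eps(Q^+)/\delta_j,\qquad\eps_Q(f-\wh P_Q)\lesssim\eps(Q)+\delta_j.
\]
Put $n_Q:=\lceil\lambda+\log(1+\eps(Q)/\delta_j)\rceil=O(\log S)$. Lemma~\ref{lem:correction} applies with $g=f-\wh P_Q$, $n=n_Q$ and $\delta=\delta_j$. Call its output $\tilde g_Q$.

The record of $Q$ lists the $N_{Q,\iota}$, then $n_Q$, and then the integers defining $\tilde g_Q$. The key of $Q$ is its lexicographic rank in $\cD_j$. This gives one table for each level.

\begin{lemma}[Length of the Code]\label{lem:length}
The tables have total length $O(M)$.
\end{lemma}
\begin{proof}
Write $\bar\eps(Q)=\eps(Q)+\eps(Q^+)$ and $i_j=1+|j-J|$. Lemma~\ref{lem:local} gives
\[
\sum_{Q\in\cD_j}(\bar\eps(Q)/\tau_j)^p\lesssim N_j.
\]
So level $j$ has $O(N_j)$ heavy cubes. For $j>J$, it follows that $|\cT\cap\cD_j|\lesssim\sum_{j'\ge j-1}N_{j'}\lesssim i_jN_j$. The final bound also holds for $j\le J$.

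The function $\tilde g_Q$ is defined by $O((n_Q/\lambda)^{d/2}n_Q^d)$ integers, each of length $O(n_Q)$. With $C_2=3d/2+1$, the record of $Q$ therefore has length at most a constant times
\[
\lambda^{d+1}\log^{C_2}(3+\bar\eps(Q)/\delta_j)\lesssim\lambda^{d+1}i_j^{C_2}\big(1+(\bar\eps(Q)/\tau_j)^p\big).
\]
Here we used $\log^{C_2}(3+xy)\lesssim(1+x^p)\log^{C_2}(3+y)$ and $\log(3+\tau_j/\delta_j)\lesssim i_j$. The records at level $j$ thus have total length $O(\lambda^{d+1}i_j^{C_2+1}N_j)$.

The gaps at level $j$ sum to at most $|\cD_j|$. Apply $\log(2\,\mathrm{gap})\le\log(2y)+\mathrm{gap}/y$ with $y=2^{jd}/N_j$. The gaps then contribute $O(i_j^2N_j)$. Finally, $\sum_ji_j^{C_2+1}N_j\lesssim2^{Jd}$, because $C_2+1-(2d+4)<-1$.
\end{proof}

\subsection{Accuracy of the Code}
Let $j$ be admissible for $\sigma=\sigma_t$. For $i\le j$, let $Q_i\in\cD_i$ contain $\bar\xi$. Let $l\le j$ be the largest level with $Q_l\in\cT$. We replace $f$ by the local surrogate
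\[
g:=\begin{cases}\wh P_{Q_j}+\tilde g_{Q_j}&\text{if }l=j,\\ \wh P_{Q_l}&\text{if }l<j.\end{cases}
\]
For $\gamma\ne0$, let $\wh\mu_\gamma$ be the number
\[
\pi_\gamma+\frac{A_\gamma g}{\max\{A_0g,C_0^{-1}\}},
\]
clipped in modulus at $C(1+\|\xi-\bar\xi\|_1/\sigma)^C$. By Lemma~\ref{lem:kernel}(b), we may choose the integer $C$ so that $\mu_\gamma$ lies in the clipping interval. Let $\wh F^{[j]}$ be the expression in Lemma~\ref{lem:structure}(b) with $\wh\mu_\gamma$ in place of $\mu_\gamma$. Put $\eps^\flat(Q):=\eps(Q)\mathbf 1[Q\text{ is light}]$.

\begin{lemma}[Pointwise Error]\label{lem:pointwise}
\begin{enumerate}
\item[(a)] If $l=j$, then $|\wh F^{[j]}-F_t|\lesssim w_te^{\Delta^2/8}\delta_je^{-\lambda}$.
\item[(b)] If $l<j$ and $\lambda=1$, then
\[
|\wh F^{[j]}-F_t|\lesssim w_te^{\Delta^2/8}\Big(\sigma H^{s-1}+\sum_{i=J}^j\frac\sigma{r_i}\eps^\flat(Q_i)\Big).
\]
\end{enumerate}
\end{lemma}
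\begin{proof}
The $\Psi_n$ are polynomials and their arguments are $O((1+\Delta)^C)$. Hence
\[
|\wh F^{[j]}-F_t|\lesssim w_t(1+\Delta)^C\max_{\gamma\ne0}|\wh\mu_\gamma-\mu_\gamma|.
\]
Both denominators are at least $C_0^{-1}$, so \eqref{eq:mu} gives
\begin{equation}\label{eq:ratio}
|\wh\mu_\gamma-\mu_\gamma|\le C_0|A_\gamma(f-g)|+C_0^2\min\{|A_\gamma f|,|A_\gamma g|\}\,|A_0(f-g)|.
\end{equation}
Part (a) follows from Lemma~\ref{lem:correction} and $|A_\gamma f|\lesssim(1+\Delta)^C$.

In part (b) we have $l\ge J$ and $Q_{l+1}\notin\cT$. So $Q_l$ contains no heavy cube, and $Q_l,\dots,Q_j$ are all light. Decompose
\[
f-g=(f-P_{Q_j})+\sum_{i=l+1}^j(P_{Q_i}-P_{Q_{i-1}})+(P_{Q_l}-\wh P_{Q_l}).
\]
Apply Lemma~\ref{lem:kernel}(b) to the first term, using $\sigma\asymp r_j$. Apply Lemmas~\ref{lem:kernel}(c) and~\ref{lem:local} to the others. Up to factors $O((1+\Delta)^C)$, we obtain for $\gamma\ne0$
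\begin{gather*}
|A_\gamma(f-g)|\le\frac\sigma{r_l}\delta_l+\sum_{i=l}^j\frac\sigma{r_i}\eps(Q_i),\\
|A_0(f-g)|\le\delta_l+\sum_{i=l}^j\eps(Q_i),\qquad|A_\gamma g|\le\frac\sigma{r_l}.
\end{gather*}
Insert these in \eqref{eq:ratio}, and use $r_l\ge r_i$ and $\delta_l/r_l=H^{s-1}$.
\end{proof}

To integrate these bounds, note that $G_0f\le C_0e^{-\Delta^2/2}$. For $Q\in\cD_j$ and $\sigma\le r_j$, integration one coordinate at a time gives
\begin{equation}\label{eq:mass}
\int_{\{\bar\xi\in Q\}}e^{\Delta^2/4}\,G_0f\,\d\xi\le C_0(r_j+2\sqrt\pi\,\sigma)^d\lesssim r_j^d .
\end{equation}

\subsection{Decoding by a Network}
\begin{lemma}[Implementation]\label{lem:network}
There is $u\in\Phi(O(L),O(S),S^{O(1)})$ such that, for all $t\in[T_0,\bar t\,]$,
\[
\Err_t(u)\lesssim\max_{j\text{ admissible for }\sigma_t}\|\wh F^{[j]}-F_t\|_{L^2(p_t)}^2+M^{-\eta}.
\]
An empty maximum is zero.
\end{lemma}
\begin{proof}
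Fix a large $K$. Call $x$ \emph{exceptional} at time $t$ in any of these cases:
\begin{itemize}
\item $\|x\|_\infty>\log S$;
\item $\sigma_t\le1$ and $\Delta^2>K\log S$;
\item $\sigma_t\le1$ and some coordinate of $\xi$ is within $2S^{-K}$ of $2^{-j_{\max}}\Z\cap[-1,1]$.
\end{itemize}
Under $p_t$ we have $\xi=Y+\sigma Z$. So $\Delta\le|Z|$, and the coordinates of $\xi$ have bounded densities. By the choice of $K$, the exceptional probability is below any prescribed negative power of $S$, uniformly in $t$. We first work outside the exceptional set.

\textbf{Choice of level.} The schedule and its derivatives are cheap by Lemma~\ref{lem:cheap}(c). So is $\min\{\sigma_t,1\}=\alpha_t/\max\{\alpha_t,\beta_t\}$. Let $\chi_{-1},\dots,\chi_{j_{\max}}$ be the piecewise linear partition of unity with nodes $2^{-j-1}$, extended by $\chi_{-1}=1$ on $[1,\infty)$. Evaluate it at $\sqrt\lambda\min\{\sigma_t,1\}$. If $j\ge0$ and $\chi_j\ne0$, then $j$ is admissible. If $\chi_{-1}\ne0$, then $\alpha_t\gtrsim\lambda^{-1/2}$. We implement the convex combination
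\begin{equation}\label{eq:blend}
\chi_{-1}F_t+\sum_{j\ge0}\chi_j\wh F^{[j]}.
\end{equation}
Where $\chi_{-1}\ne0$, the parameter $\vartheta$ lies in a box of side $\polylog$. There $F_t$ is cheap, by Lemmas~\ref{lem:structure}(a) and~\ref{lem:cheap}(b).

\textbf{Reading the records.} For $\sigma_t\le1$, the vector $\xi$ is cheap. Clip its coordinates in modulus at $1-2^{-j_{\max}-1}$, which does not change the cubes $Q_i$. Lemma~\ref{lem:cheap}(d) then gives the corner and the key of every $Q_i$ exactly. Query each table once, in parallel, and share the answers among all $j$. By Lemmas~\ref{lem:table} and~\ref{lem:length}, this takes depth $O(L)$ and
\[
O(M/(L\log S))+S^{2/3}\polylog=O(S)
\]
weights.

Cubes outside $\cT$ return zero. So the surrogate $g$ at level $j$ is always the sum of the increments \eqref{eq:increment} read at levels $i\le j$, plus the correction read at level $j$. The layout of the correction depends only on $n_{Q_j}$. We treat its $O(\log S)$ possible values in parallel and select one by an equality test.

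\textbf{Gaussian integrals.} Thus $g$ is a combination, with known coefficients, of $\polylog$ many functions of two kinds.
\begin{itemize}
\item For $((y-y_{Q_i})/r_i)^\iota$ with $|\iota|<m$, substitute $y=\xi-\sigma z$. Then $G_\gamma$ is a fixed polynomial in $(\xi-y_{Q_i})/r_i$, in $\sigma/r_i$, and in integrals $\int_{-\infty}^{(\xi_a\pm1)/\sigma}z^ne^{-z^2/2}\,\d z$ with $n$ bounded. These integrals are cheap: clip the endpoint at $\pm\log S$ and apply Lemma~\ref{lem:cheap}(b). This case includes $G_\gamma1$.
\item For $\ell_{v,\iota}$, we may integrate over the whole cube $Q_j+r_jv$, since cubes outside $I$ have coefficient zero. The integral depends only on $(\xi-y_{Q_j})/r_j=O(\sqrt{\log S})$ and on $\sigma/r_j\in[1/(4\sqrt\lambda),1]$. Derivatives in these variables fall on the Gaussian kernel and are at most $\polylog$. So Lemma~\ref{lem:cheap}(b) applies.
\end{itemize}
By Lemma~\ref{lem:kernel}(a), $G_01\ge S^{-O(1)}$. The remaining operations in $\wh F^{[j]}$ are boundedly many sums, products, reciprocals, maxima and minima. Hence $\wh F^{[j]}$ is a cheap function of $(x,t)$, the corners and the records.

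\textbf{Conclusion.} Where its weight is nonzero, each branch of \eqref{eq:blend} is bounded by $S^C$, with $C$ independent of $K$. Clip the output of each branch, and the final output, at $S^C$. A branch whose weight is zero then has negligible effect. So the network approximates \eqref{eq:blend} within $S^{-K}$ outside the exceptional set. Carrying values past the tables costs $L\polylog$ weights, so the size is as claimed.

By Lemma~\ref{lem:structure}(a), $\|F_t\|_{L^4(p_t)}\le S^C$. The Cauchy--Schwarz inequality bounds the contribution of the exceptional set by $M^{-\eta}$ when $K$ is large.
\end{proof}

\section{Bounds on High Order Flow Matching for Small \texorpdfstring{$t$}{t}}\label{app:small}
\begin{proof}[Proof of Theorem~\ref{thm:small}]
Take $\lambda=1$, so that $h/2<H\le h$, and use the network of Lemma~\ref{lem:network}. Let $\sigma=\sigma_t\le h$ and let $j$ be admissible. Then $\delta_j\le H^{s-1}r_j\le4\sigma H^{s-1}$. So the bound in Lemma~\ref{lem:pointwise}(b) also holds when $l=j$, with an empty sum if $j<J$. By \eqref{eq:mass} and Minkowski's inequality,
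\[
\|\wh F^{[j]}-F_t\|_{L^2(p_t)}\lesssim w_t\Big[\sigma h^{s-1}+\sum_{i=J}^j\frac\sigma{r_i}\Big(\sum_{Q\in\cD_i}r_i^d\eps^\flat(Q)^2\Big)^{1/2}\Big].
\]
At level $i$ we have $\eps^\flat(Q)\lesssim\min\{\tau_i,1\}$. Lemma~\ref{lem:local} and the definition of $\tau_i$ give
\[
\sum_{Q\in\cD_i}r_i^d\eps^\flat(Q)^2\lesssim r_i^{sp}\min\{\tau_i,1\}^{2-p}\lesssim\rho(r_i)^2(1+i-J)^{(2d+4)(2/p-1)}.
\]
Since $\rho(h)=h^s$, the term $\sigma h^{s-1}$ is at most $\cE(\sigma)^{1/2}$. It remains to bound
\[
\sum_{i=J}^j\frac\sigma{r_i}\rho(r_i)(1+i-J)^{(2d+4)(1/p-1/2)},
\]
in which every $r_i$ lies in $[\sigma,h]$.
\begin{itemize}
\item If $\nu>1$, then $(\sigma/r_i)\rho(r_i)\le\sigma h^{s-1}(r_i/h)^{\nu-1}$ decays geometrically in $i-J$. The sum is $O(\sigma h^{s-1})$.
\item If $p=2$ and $s<1$, the terms are $\sigma r_i^{s-1}$. The sum is $O(\sigma^s)=O(\cE(\sigma)^{1/2})$.
\item In every case $1+i-J\le1+\log_2(h/\sigma)$. The sum is therefore at most a constant times $\cE(\sigma)^{1/2}(1+\log(h/\sigma))^C$.\qedhere
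\end{itemize}
\end{proof}

\section{Bounds on High Order Flow Matching for Large \texorpdfstring{$t$}{t}}\label{app:large}
\begin{proof}[Proof of Theorem~\ref{thm:large}]
Since $w_t\le M^{O(1)}$, there is a constant $\eta'\ge1$ with $w_t^2M^{-\eta'}\le M^{-\eta}$ on $[T_0,\bar t\,]$. Use Lemma~\ref{lem:network} with $\lambda=\min\{\lambda(\sigma_*),\eta'\log M\}$. For $\sigma_*=h$ this is $\lambda=1$, the value used in Section~\ref{app:small}.

If $\sigma_t\ge\sigma_*$, then $\sigma_t\sqrt\lambda\ge h\lambda^{(d+1)/d}\ge H$. Every admissible level thus has $j\le J$, and all its cubes belong to $\cT$. By Lemma~\ref{lem:pointwise}(a) and \eqref{eq:mass},
\[
\|\wh F^{[j]}-F_t\|^2_{L^2(p_t)}\lesssim w_t^2H^{2s}e^{-2\lambda}\lesssim w_t^2h^{2s}e^{-\lambda}\le w_t^2h^{2s}e^{-\lambda(\sigma_*)}+M^{-\eta}.\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
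Write $\sigma=\sigma_t$. We may assume $w_t\ne0$. In each part we will choose a length $\ell\le1/4$ and an integer $R$. Put
\[
r=\ell/R,\qquad\zeta=\sigma/r,\qquad\mathsf a=\min\{1,r^s\ell^{-d/p'}\}.
\]
All our choices satisfy
\[
r,\sigma\ge M^{-O(1)},\qquad\zeta^2=O(\log M),\qquad\ell/\sigma\ge M^{1/(2d)}.
\]

\textbf{A family of densities.} Let $b=\lceil4e^{\zeta^2}\rceil$. Greedy selection gives a set of words $\bc\in\{0,1/b,\dots,(b-1)/b\}^{R^d}$ with pairwise Hamming distance at least $R^d/4$. Its cardinality satisfies
\[
\cN\ge b^{R^d}/(2^{R^d}b^{R^d/4})\ge b^{R^d/4}.
\]
Define the trigonometric polynomials
\[
T_\bc(y):=\cos(4\pi Ry_1)\sum_{v\in\{0,\dots,R-1\}^d}\bc_v\,\mathsf F(y-v/R),\qquad
\mathsf F(y):=\prod_{i=1}^d\Big(\frac{\sin\pi Ry_i}{R\sin\pi y_i}\Big)^2 .
\]
These translates of the Fej\'er kernel $\mathsf F$ are nonnegative and sum to one, so $|T_\bc|\le1$. Also $T_\bc(v/R)=\bc_v$. The frequencies $\mathbf n\in\Z^d$ of $T_\bc$ satisfy $R<|\mathbf n_1|<3R$, and $|\mathbf n_i|<R$ for $i>1$. The mean of $(T_\bc-T_{\bc'})^2$ over a period equals its mean over the grid $(6R)^{-1}\Z^d$, which contains the points $v/R$. For distinct words, this mean is therefore $\gtrsim b^{-2}$.

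Fix a smooth $\chi:\R^d\to[0,1]$ that is supported in $(-1,1)^d$ and equals one on $[-\frac34,\frac34]^d$. For a small constant $c_0$, put
\[
g_\bc(y):=c_0\mathsf a\,(\chi T_\bc)(y/\ell),\qquad f_\bc(y):=2^{-d}\big(1+g_\bc(y)-g_\bc(y-\be_1/2)\big)\quad(y\in I).
\]
Then $f_\bc$ integrates to one. By Bernstein's inequality, the derivatives of $g_\bc$ of order $m$ are $O(c_0\mathsf ar^{-m})$. Hence
\[
\omega_m(f_\bc,r')_{p'}\lesssim c_0\mathsf a\ell^{d/p'}\min\{1,(r'/r)^m\},
\qquad
|f_\bc|_{B^s_{p',q'}}\lesssim c_0\mathsf a\ell^{d/p'}r^{-s}\le c_0.
\]
Since $C_0>2^d$, we have $f_\bc\in\cP$ for small $c_0$.

\textbf{Separation for $a^{(k)}$.} Let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on $U=[-\ell/2,\ell/2]^d$. Put $\psi_\bc:=c_0\mathsf a\,T_\bc(\cdot/\ell)*\phi_\sigma$. Within distance $\ell/4$ of $U$, the function $2^df_\bc$ agrees with the periodic function $1+c_0\mathsf aT_\bc(\cdot/\ell)$. On $U$, their posterior moments therefore differ by $O(e^{-cM^{1/d}})$, which is negligible in what follows. In particular, $|\mu_{\be_1}|\le1$ on $U$, and up to this error
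\[
\mu_{\be_1}=\Theta_\bc:=-\frac{\sigma\partial_1\psi_\bc}{1+\psi_\bc}.
\]
Let $\psi=\psi_\bc-\psi_{\bc'}$ for distinct words. Parseval's identity gives $\|\partial_1\psi\|\ge(2\pi/r)\|\psi\|$ and $\|\psi\|\gtrsim c_0\mathsf ae^{-C\zeta^2}$. We also have $|\psi_\bc|\le c_0$ and $|\partial_1\psi_\bc|\le6\pi c_0/r$. For small $c_0$,
\[
\|\Theta_\bc-\Theta_{\bc'}\|\ge\frac{\sigma\|\partial_1\psi\|}{1+c_0}-\frac{6\pi c_0\zeta\|\psi\|}{(1-c_0)^2}\ge\zeta\|\psi\|.
\]
The functions $\mu_{\be_1}$ of the densities $f_\bc$ are thus $\epsilon$-separated, with $\epsilon=c\,c_0\mathsf a\zeta e^{-C\zeta^2}$.

\textbf{Counting.} We have $\frac14R^d(1+\zeta^2)\le\log\cN\le M^{O(1)}$ and $\log(1/\epsilon)\lesssim\log M+\zeta^2$. Suppose that
\begin{equation}\label{eq:enough}
R^d(1+\zeta^2)\ge C_3\,SL(\log M+\zeta^2)
\end{equation}
for a sufficiently large constant $C_3$. Apply Lemma~\ref{lem:capacity} to the functions
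\[
\frac{u_1(\beta_t\xi,t)-\beta_t^{(k)}\xi_1}{\alpha_t^{(k)}-\sigma\beta_t^{(k)}}.
\]
For some $\bc$, all of them are at distance more than $\epsilon/4$ from $\mu_{\be_1}$. The density of $\xi$ is bounded below on $U$. By \eqref{eq:ak},
\begin{equation}\label{eq:hard}
\Err_t^*\gtrsim w_t^2\,\ell^d\mathsf a^2\zeta^2e^{-C\zeta^2}.
\end{equation}
Below, $C_4$ is a constant chosen after $C_3$. For large $S$, it does not affect the exponents in the bounds $M^{\pm O(1)}$, and hence does not affect $C_3$. We will use $\log M\le2\log S$.

\textbf{Proof of (a).} Let $r_*\in[\sigma,h]$ attain the maximum in $\cE(\sigma)$. Take
\[
\ell=\begin{cases}1/4&\text{if }p'\ge2,\\ \frac14\max\{r_*/h,\ r_*^{sp/d}\}&\text{if }p'<2,\end{cases}
\qquad R=\lceil C_4\ell/r_*\rceil .
\]
Then $\ell/r_*\ge1/(4h)$, so $R^d\ge(C_4/4)^dM$. Also $SL(\log M+\zeta^2)\le2M(1+\zeta^2)$. Thus \eqref{eq:enough} holds for large $C_4$. Moreover, $r\asymp r_*$ and $\zeta\asymp\sigma/r_*\le1$. Finally,
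\[
\mathsf a\ell^{d/2}=\min\{\ell^{d/2},\ r^s\ell^{d/2-d/p'}\}\gtrsim\rho(r_*).
\]
Indeed, for $p'\ge2$ both sides are of order $r_*^s$. For $p'<2$, the first entry is $\gtrsim r_*^{sp/2}$ and the second is $\asymp\rho(r_*)$. Now \eqref{eq:hard} proves (a).

\textbf{Proof of (b).} Let $\lambda=\lambda(\sigma)$, $\ell=1/4$ and $R=\lceil C_4(M/\lambda)^{1/d}\rceil$. Then $4C_4\sqrt\lambda\le\zeta\le8C_4\sqrt\lambda$. The left side of \eqref{eq:enough} is at least $C_4^dM\zeta^2/\lambda$. Since $\lambda\le2C_*\log S$, its right side is at most $C_3(2+2C_*)M\zeta^2/\lambda$. So \eqref{eq:enough} holds for large $C_4$. As $\mathsf a\gtrsim h^s$ and $\zeta\ge1$, \eqref{eq:hard} proves (b).

\textbf{Proof of (c).} Use the parameters of (a), so that $\zeta\lesssim1$. We may still multiply $R$ by a bounded integer, and we will take $c_0$ small in terms of $C_4$. Write $g=c_0\mathsf aT_\bc(\cdot/\ell)$. For the periodic function $1+g$,
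\[
\mu_\gamma-\E Z^\gamma=\frac{\operatorname{Cov}(Z^\gamma,g(\xi-\sigma Z))}{1+\psi_\bc}.
\]
The numerator is linear in $g$. It is $O(c_0\mathsf a\zeta)$, because $g$ is $O(c_0\mathsf a/r)$-Lipschitz. Each polynomial $\Psi_n$ therefore equals its linearization at $g=0$, plus $O(c_0^2\mathsf a^2\zeta)$.

At $g=0$ the field $\mu$ vanishes, so the term $\sigma\mu\cdot\nabla_\xi$ does not contribute to the linearization. The linearization of $\Psi_n$ is thus $(1+\sigma\partial_\sigma)^{n-1}(-\sigma\nabla\psi_\bc)$. Consequently, on $U$ the first coordinate of $b_t^{(k)}-\beta_t^{(k)}\xi$ is, up to $O(w_tc_0^2\mathsf a^2\zeta)$, obtained from $-\sigma\partial_1\psi_\bc$ by a Fourier multiplier $\mathsf q(|2\pi\sigma\mathbf n/\ell|^2)$. Here $\mathsf q$ is a polynomial of degree less than $k$, and $\mathsf q(0)=\sum_n2^{n-1}c_n(t)$. Taking $\Xi(\theta)=e^{2\theta}$ in \eqref{eq:cn} gives
\[
2\sigma\,\mathsf q(0)=(\beta_t\sigma_t^2)^{(k)}-\beta_t^{(k)}\sigma_t^2.
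\]
By the hypothesis of (c), $|\mathsf q(0)|\gtrsim w_t$.

The arguments of $\mathsf q$ lie in $[y_0,(d+8)y_0]$, where $y_0=4\pi^2\zeta^2$. Consider the $k$ replacements of $R$ by $(2d+16)^iR$, for $0\le i<k$. The corresponding intervals $[y_0/2,2(d+8)y_0]$ are disjoint, so one of them contains the modulus of no root of $\mathsf q$. Make that choice. Factoring $\mathsf q$ shows that $|\mathsf q|\ge2^{1-k}|\mathsf q(0)|$ at all frequencies present.

By Parseval's identity, the first coordinates of $(b_t^{(k)}-\beta_t^{(k)}\xi)/w_t$ for distinct words are separated by at least $c\,c_0\mathsf a\zeta-Cc_0^2\mathsf a^2\zeta$. For small $c_0$ this is $\gtrsim c_0\mathsf a\zeta$, and these functions are bounded by one on $U$. The counting step gives \eqref{eq:hard} again, and the computation in (a) completes the proof.
\end{proof}

\end{document}
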